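\documentclass[a4paper, 12pt]{article}

\usepackage[sort&compress]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm, amsmath, amssymb, fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{asmp}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\mathrm{tr}}

\title{A short proof of posterior concentration in high-dimensional linear models with an empirical correlation-adaptive prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For sparse high-dimensional regression, Liu, Yang, Bondell, and Martin established a posterior concentration rate for their empirical correlation-adaptive prior. We give a one-page proof of their theorem, using only Jensen's inequality and the moment generating function of a central chi-square variable. The prior density is never evaluated. The resulting rate is $s^\star \log p$, for $s^\star$ active predictors out of $p$, whatever the fixed hyperparameters are, so the rank-dependent term in the original rate is unnecessary. A matching lower bound identifies exactly when $\log p$ may be replaced by $\log(p/s^\star)$.

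\smallskip

\emph{Keywords and phrases:} Data-dependent prior; empirical Bayes; fractional likelihood; prediction loss; sparsity.
\end{abstract}

\section{Introduction}
\label{s:intro}

This paper concerns the Gaussian regression model
\[ Y = X\beta + \sigma z, \qquad z \sim \N(0, I_n), \]
with a fixed $n \times p$ design matrix $X$ and a known $\sigma > 0$. There are many more predictors than observations, but only $s^\star$ entries of the true coefficient vector $\beta^\star$ differ from zero.

Several Bayesian procedures adapt to the unknown sparsity. \citet{castillo2015} and \citet{gao2020} use Laplace-type priors on the active coefficients, while \citet{martin2017} and \citet{belitser2020} use normal priors with data-driven centers. \citet{liu2018} combine such centering with the powered correlation prior of \citet{krishna2009} to obtain the {\em empirical correlation-adaptive prior} (ECAP). Their main result, Theorem~1 of that paper, is a concentration rate for the mean response.\footnote{All references to \citet{liu2018} are to the arXiv version of October 2018. We have not compared it with the text of the journal version.}

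The obstacle to proving such a result is that the prior depends on $Y$. For a fixed prior and a fractional likelihood, the expected posterior numerator follows at once from Fubini's theorem \citep[e.g.,][]{bhattacharya2019}. For a data-dependent prior, \citet{martin2017} first separate the likelihood from the prior density by H\"older's inequality, and \citet{martin2019} turn this into a general theory. Following that route for ECAP, \citet{liu2018} must bound a moment of the prior density in every model. This takes a spectral decomposition, non-central chi-square calculations, three cases for the power parameter, and a further Gaussian integral. It also brings the condition numbers of all the models into the rate. The alternative argument of \citet{fang2022}, for the prior of \citet{martin2017} with unknown variance, passes through model selection bounds.

Our observation is that no moment of the prior density is needed. Within each model, the likelihood ratio at every distant $\beta$ is bounded by one random variable that does not involve $\beta$. Integrating this bound uses only that the conditional prior has mass one, however it depends on the data. The form of that prior then matters only in the denominator, where Jensen's inequality reduces it to a mean and a trace for the true model. The ingredients are classical. The likelihood bound is a basic step in penalized least squares \citep{birge2001}; exponential moments of projected noise are central in \citet{belitser2019}; Jensen's inequality is applied to posterior denominators in \citet[Lemma~8.1]{ghosal2000}; and dividing an expected numerator by a sure lower bound is the scheme of \citet{martin2017}. What we add is their combination, which removes all of the calculations listed above.

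Section~\ref{s:model} defines the model. Section~\ref{s:inf} states the prediction rate, its companions for dimension and estimation error, and the lower bound. The proofs are in the Appendix, and that of the main theorem is complete in Appendices~\ref{SS:lemmas}--\ref{SS:proof1}. Variable selection consistency is not treated here.

\section{Model specification}
\label{s:model}

\subsection{The prior}

For a configuration $S \subseteq \{1,\ldots,p\}$, let $X_S$ consist of the columns of $X$ indexed by $S$. Put $G_S = X_S^\top X_S$, and let $\kappa(S)$ be its condition number, infinite if $G_S$ is singular. Fix $\lambda \in \RR$ and positive constants $a, c, r, C, g$, and let $R = \mathrm{rank}(X)$. A configuration of size $s \in \{1,\ldots,R\}$ receives prior weight
\begin{equation}
\label{eq:prior.S}
\pi(S) = f_n(s) \, \frac{w(S)}{\sum_{T: |T|=s} w(T)}, \qquad f_n(s) = (cp^a)^{-s},
\end{equation}
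where $w(S) = (\det G_S)^{-\lambda/(2s)}$ if $\kappa(S) < Cp^r$, $w(S)=0$ otherwise, and $0/0 = 0$. Also $\pi(\varnothing) = f_n(0) = 1$, and sizes above $R$ get no weight. We leave $\pi$ unnormalized, since a constant factor cancels from the posterior.

Given $S$, the prior $Q_S$ on $\RR^p$ sets the coordinates outside $S$ to zero and draws the others according to
\[ \beta_S \sim \N\bigl(\phi \hat\beta_S, \, \sigma^2 g k_S G_S^\lambda\bigr), \qquad \hat\beta_S = G_S^{-1} X_S^\top Y, \qquad k_S = \frac{\tr(G_S^{-1})}{\tr(G_S^\lambda)}, \]
with a shrinkage factor $\phi = \phi_n \in (0,1)$. In particular, $Q_\varnothing$ is the point mass at zero.

\subsection{The posterior distribution}

Fix $\alpha \in (0,1)$, and denote the likelihood ratio of $\beta$ to $\beta^\star$ by
\[ R_n(\beta) = \exp\bigl\{ \tfrac{1}{2\sigma^2} \bigl( \|Y - X\beta^\star\|^2 - \|Y - X\beta\|^2 \bigr) \bigr\}. \]
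The ECAP posterior probability of a Borel set $A \subseteq \RR^p$ is
\[ \Pi^n(A) = \frac{N_n(A)}{D_n}, \qquad N_n(A) = \sum_S \pi(S) \int_A R_n^\alpha \, dQ_S, \qquad D_n = N_n(\RR^p). \]

\section{Posterior convergence properties}
\label{s:inf}

\subsection{Setup and assumptions}

Write $S_\beta = \{j: \beta_j \neq 0\}$, $S^\star = S_{\beta^\star}$, and $s^\star = |S^\star|$. The quantities $X$, $p$, $\beta^\star$, and $\phi$ vary with $n$, subject to $1 \le s^\star \le R \le n \le p$; all the other parameters are fixed. Let $\ell(s)$ and $u(s)$ be the smallest and largest eigenvalues among the matrices $n^{-1} G_S$ with $|S| = \lfloor s \rfloor$. The three assumptions are those of \citet{liu2018}.

\begin{asmp}
\label{asmp:1}
$s^\star / n \to 0$.
\end{asmp}

\begin{asmp}
\label{asmp:2}
$s^\star / (n\|\beta^\star\|) \to 0$ and $1 - \phi_n = O\{s^\star / (n \|\beta^\star\|)\}$.
\end{asmp}

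\begin{asmp}
\label{asmp:3}
There are constants $\ell_0, u_0 \in (0,\infty)$ such that $\ell_0 \le \ell(s^\star) \le u(s^\star) \le u_0$ for all large $n$.
\end{asmp}

Two conventions implicit in the original statement should be spelled out. First, Assumption~\ref{asmp:2} constrains $\beta^\star$. Every supremum below is therefore over an arbitrary collection of vectors with $|S_{\beta^\star}| = s^\star$ on which that assumption holds uniformly. With no constraint on $\beta^\star$, there is no uniform concentration at any rate; see Appendix~\ref{SS:sup}.

Second, \citet{liu2018} have the standing condition $s^\star \le n \ll p$. In this literature, $s^\star \ll p$ is taken to give $\log(p/s^\star) \sim \log p$; see \citet[Example~1]{martin2017} and \citet[Sec.~4.2]{tang2023}. Likewise, \citet[App.~A.2]{liu2018} use $-\log f_n(s^\star) = O\{s^\star \log(p/s^\star)\}$, which is equivalent to
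\begin{equation}
\label{eq:regime}
\log p = O\{\log(p/s^\star)\}.
\end{equation}
This holds, for instance, if $p \ge n^{1+\delta}$ for some $\delta > 0$. Our bounds do not require \eqref{eq:regime}; it serves only to write them in the original form. Section~\ref{ss:sharp} settles what happens without it.

\subsection{Rates under prediction error loss}

For $\eps > 0$, let $B_\eps = \{\beta \in \RR^p: \|X(\beta - \beta^\star)\|^2 > \eps\}$. Theorem~1 of \citet{liu2018} asserts that, for some constant $M$,
\begin{equation}
\label{eq:claim}
\sup \E_{\beta^\star}\{\Pi^n(B_{M\eps_n})\} \to 0, \quad n \to \infty,
\end{equation}
where, merging its three cases into one formula,
\begin{equation}
\label{eq:rate}
\eps_n = \max\{ R(rm - a) \log p, \; s^\star \log(p/s^\star) \}, \qquad m = \max\{1+\lambda, 1, -\lambda\}.
\end{equation}
We obtain this from an explicit tail bound.

\begin{thm}
\label{thm:prediction}
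Let $d = \alpha(1-\sqrt\alpha)/2$. Under Assumptions~\ref{asmp:1}--\ref{asmp:3}, there is a constant $H$ such that, for all large $n$ and every $\eps > 0$,
\begin{equation}
\label{eq:tail}
\sup \E_{\beta^\star}\{\Pi^n(B_\eps)\} \le (H p^{a+1})^{s^\star} e^{-d\eps/\sigma^2}.
\end{equation}
Hence \eqref{eq:claim} holds, for some $M$, whenever $s^\star \log p = O(\eps_n)$. In particular, it holds with the rate \eqref{eq:rate} for all $(a,r,\lambda)$ in the regime \eqref{eq:regime}, and also outside that regime if $a < rm$.
\end{thm}

\begin{proof}
See Appendix~\ref{SS:proof1}.
\end{proof}

This is stronger than the original result. When $a < rm$ and $R = n$, the rate \eqref{eq:rate} is of order $n \log p$, whereas \eqref{eq:tail} still gives $s^\star \log p$. Thus, under \eqref{eq:regime}, the rate $s^\star \log(p/s^\star)$ is attained with no relation imposed between $a$, $r$, and $\lambda$.

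\subsection{Effective posterior dimension and estimation error}

The same proof controls the number of selected variables and, through it, the error in $\beta$.

\begin{thm}
\label{thm:dimension}
Let $\rho > (a+1)/a$. Under Assumptions~\ref{asmp:1}--\ref{asmp:3},
\[ \sup \E_{\beta^\star}\{\Pi^n(|S_\beta| \ge \rho s^\star)\} \to 0, \]
and, for some constant $M$,
\[ \sup \E_{\beta^\star}\bigl\{\Pi^n\bigl( n \, \ell((\rho+1)s^\star) \, \|\beta - \beta^\star\|^2 > M s^\star \log p \bigr)\bigr\} \to 0. \]
\end{thm}

\begin{proof}
See Appendix~\ref{SS:proof2}.
\end{proof}

The first claim contains Theorem~2 of \citet{liu2018}, which requires $a > rm$ and $\rho > (a+1)/(a-rm)$. Under \eqref{eq:regime}, the second contains their Theorem~3.

\subsection{Sharpness of the rate}
\label{ss:sharp}

One could read $n \ll p$ as saying merely that $n/p \to 0$. Theorem~\ref{thm:prediction} would then leave one case of \eqref{eq:claim}--\eqref{eq:rate} open, namely that $a \ge rm$ and \eqref{eq:regime} fails. The next result, which plays no part in the proofs of Theorems~\ref{thm:prediction}--\ref{thm:dimension}, shows that the assertion is false in that case.

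\begin{thm}
\label{thm:lower}
Suppose that Assumptions~\ref{asmp:1} and \ref{asmp:3} hold and that $(1-\phi_n)^2 = O\{s^\star/(n \log p)\}$. Then there are a constant $\eta > 0$ and vectors $\beta^\star$ with $|S_{\beta^\star}| = s^\star$, satisfying Assumption~\ref{asmp:2}, such that $\E_{\beta^\star}\{\Pi^n(B_{\eta s^\star \log p})\} \to 1$.
\end{thm}

\begin{proof}
See Appendix~\ref{SS:proof3}.
\end{proof}

Indeed, if $a \ge rm$ and \eqref{eq:regime} fails, then the rate \eqref{eq:rate} is $o(s^\star \log p)$ along a subsequence, and these $(\phi_n, \beta^\star)$ violate \eqref{eq:claim} for every $M$. So Theorem~\ref{thm:prediction} covers every choice of $(X, s^\star, a, r, \lambda)$ for which the original assertion is true. Appendix~\ref{SS:proof3} also gives designs with $n/p \to 0$ for which \eqref{eq:regime} fails.

\appendix

\section{Technical details}

Dividing $Y$, $\beta$, and $\beta^\star$ by $\sigma$, we may take $\sigma = 1$, so that $Y = X\beta^\star + z$. Constants, and the meaning of ``large $n$,'' do not depend on $Y$ or on the particular $\beta^\star$.

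\subsection{Preliminary lemmas}
\label{SS:lemmas}

The denominator has a lower bound that is valid for every value of the data.

\begin{lem}
\label{lem:denominator}
Under Assumptions~\ref{asmp:1}--\ref{asmp:3}, there is a constant $h$ such that $D_n \ge (h p^{a+1})^{-s^\star}$ for all large $n$ and all $Y$.
\end{lem}

\begin{proof}
Let $G = G_{S^\star}$, and let $P$ be the orthogonal projection onto the column space of $X_{S^\star}$. For $\beta$ supported on $S^\star$, the Pythagorean theorem gives
\[ 2 \log R_n(\beta) = \|Pz\|^2 - \|PY - X\beta\|^2. \]
Under $Q_{S^\star}$, the vector $X\beta$ has mean $\phi PY$, and its covariance matrix has trace
\[ \tau = g \, \tr(G^{-1}) \, \frac{\tr(G^{1+\lambda})}{\tr(G^\lambda)} \le g \cdot \frac{s^\star}{n\ell_0} \cdot n u_0 = O(s^\star), \]
because the ratio of traces is a weighted average of the eigenvalues of $G$. Since $PY = X\beta^\star + Pz$, and $2(1-\phi)^2 \le 1$ for large $n$,
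\[ \int 2 \log R_n \, dQ_{S^\star} = \|Pz\|^2 - (1-\phi)^2 \|PY\|^2 - \tau \ge -2(1-\phi)^2 \|X\beta^\star\|^2 - \tau. \]
Moreover, $(1-\phi)^2 \|X\beta^\star\|^2 \le n u_0 (1-\phi)^2 \|\beta^\star\|^2 = O(s^{\star 2}/n) = O(s^\star)$ by Assumption~\ref{asmp:2}. Jensen's inequality therefore yields
\[ D_n \ge \pi(S^\star) \exp\Bigl( \alpha \int \log R_n \, dQ_{S^\star} \Bigr) \ge \pi(S^\star) \, e^{-O(s^\star)}. \]
Finally, each of the at most $p^{s^\star}$ configurations of size $s^\star$ has $\kappa(S) \le u_0/\ell_0 < Cp^r$ for large $n$, and $(\det G_S)^{1/s^\star} \in [n\ell_0, nu_0]$. So \eqref{eq:prior.S} gives $\pi(S^\star) \ge (\ell_0/u_0)^{|\lambda|/2} (cp^{a+1})^{-s^\star}$.
\end{proof}

The numerator bound needs none of the assumptions. For real $\eps, j \ge 0$, put
\[ A_{\eps, j} = \{\beta: \|X(\beta - \beta^\star)\|^2 \ge \eps, \; |S_\beta| \ge j\}. \]
Only $j=0$ is used for Theorem~\ref{thm:prediction}.

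\begin{lem}
\label{lem:numerator}
Let $K = (1-\sqrt\alpha)^{-1/2}$ and $\theta = K/(cp^a)$. If $\theta \le 1/2$, as is true for large $n$, then $\E_{\beta^\star}\{N_n(A_{\eps,j})\} \le 2K \theta^j e^{-d\eps}$.
\end{lem}

\begin{proof}
Let $P_S$ be the orthogonal projection onto the span of $X\beta^\star$ and the columns of $X_S$. It is non-random, with rank at most $|S|+1$. If $\beta$ is supported on $S$, then $v = X(\beta - \beta^\star)$ lies in this span, so $2 z^\top v = 2 (P_S z)^\top v \le \alpha^{-1/2} \|P_S z\|^2 + \alpha^{1/2} \|v\|^2$. Hence
\[ \alpha \log R_n(\beta) = \tfrac{\alpha}{2} (2 z^\top v - \|v\|^2) \le \tfrac{\sqrt\alpha}{2} \|P_S z\|^2 - d \|v\|^2. \]
For every $Y$, $Q_S$ is a probability measure on such $\beta$, and thus
\[ N_n(A_{\eps,j}) \le e^{-d\eps} \sum_{S: |S| \ge j} \pi(S) \, e^{\sqrt\alpha \|P_S z\|^2/2}. \]
As $\|P_S z\|^2$ is chi-square, the last factor has expectation $K^{\mathrm{rank}(P_S)} \le K^{|S|+1}$. The configurations of size $s$ have total weight at most $(cp^a)^{-s}$, so the sum has expectation at most $K \sum_{s \ge j} \theta^s \le 2K\theta^j$.
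\end{proof}

\subsection{Proof of Theorem~\ref{thm:prediction}}
\label{SS:proof1}

Lemmas~\ref{lem:denominator} and \ref{lem:numerator} give, with $H = 2Kh$,
\begin{equation}
\label{eq:joint}
\E_{\beta^\star}\{\Pi^n(A_{\eps,j})\} \le (Hp^{a+1})^{s^\star} \theta^j e^{-d\eps}.
\end{equation}
Since $B_\eps \subseteq A_{\eps,0}$, this proves \eqref{eq:tail}. If $s^\star \log p \le L\eps_n$ and $M = (a+2)L/d$, then the bound at $\eps = M\eps_n$ is at most $(H/p)^{s^\star} \to 0$. The rate \eqref{eq:rate} admits such a constant $L$ through its second term if \eqref{eq:regime} holds, and through its first term if $a < rm$, because $R \ge s^\star$. \qed

\subsection{Proof of Theorem~\ref{thm:dimension}}
\label{SS:proof2}

With $\eps = 0$ and $j = \rho s^\star$, the right side of \eqref{eq:joint} is $\{H (K/c)^\rho p^{a+1-a\rho}\}^{s^\star}$, which tends to zero. If $|S_\beta| < \rho s^\star$, then $\beta - \beta^\star$ has at most $(\rho+1)s^\star$ non-zero entries, so
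\[ n \, \ell((\rho+1)s^\star) \, \|\beta - \beta^\star\|^2 \le \|X(\beta - \beta^\star)\|^2. \]
The second claim thus follows from the first and Theorem~\ref{thm:prediction}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{SS:proof3}

As in \citet{castillo2008}, the lower bound comes from a shortage of prior mass near the truth. Put $k = \lceil s^\star/2 \rceil$ and $b^2 = a \log p/(8 u_0 n)$. Let $\beta^\circ$ have its first $k$ entries equal to $b$ and the rest zero. Obtain $\beta^\star$ by giving the next $s^\star - k$ entries non-zero values so small that $\|X(\beta^\star - \beta^\circ)\| \le 1$.

If $|S_\beta| \le k/2$, then $\beta - \beta^\circ$ has at most $2k-1 \le s^\star$ non-zero entries, and at least $k/2$ of them equal $-b$. Hence
\[ \|X(\beta - \beta^\star)\| \ge (n \ell_0 k b^2/2)^{1/2} - 1, \]
and so $\beta \in B_{\eta s^\star \log p}$ for large $n$, where $\eta = a\ell_0/(64u_0)$. Taking $\beta = 0$, and using also $\|X\beta^\star\| \le (n u_0 k b^2)^{1/2} + 1$, we get for large $n$
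\[ \eta s^\star \log p < \|X\beta^\star\|^2 \le \tfrac14 ak \log p. \]
By Assumption~\ref{asmp:3}, $s^\star/(n\|\beta^\star\|)$ is then of exact order $\{s^\star/(n \log p)\}^{1/2}$, which verifies Assumption~\ref{asmp:2}.

It remains to show that the event $|S_\beta| > k/2$ has vanishing posterior mass. Since $\|X\beta^\star\| \to \infty$, with probability tending to one
\[ \log R_n(0) = -z^\top X\beta^\star - \tfrac12 \|X\beta^\star\|^2 \ge -\|X\beta^\star\|^2. \]
When this holds, the empty configuration gives $D_n \ge R_n(0)^\alpha \ge p^{-ak/4}$. By Lemma~\ref{lem:numerator},
\[ \E_{\beta^\star}\{\Pi^n(|S_\beta| > k/2)\} \le o(1) + 2K \theta^{k/2} p^{ak/4} = o(1) + 2K (Kc^{-1} p^{-a/2})^{k/2}, \]
which tends to zero. \qed

\medskip

For an example, take $p = \lceil n \log n \rceil$ and $s^\star = \lceil n/\log n \rceil$. Then $n/p \to 0$ and Assumption~\ref{asmp:1} holds, but \eqref{eq:regime} fails. For $s \le n$ and $t > 0$, all singular values of an $n \times s$ matrix with independent $\N(0,1)$ entries lie within $\sqrt s + t$ of $\sqrt n$ with probability at least $1 - 2e^{-t^2/2}$ \citep[Theorem~II.13]{davidson2001}. Take $t = \sqrt n/4$ and a union bound over the $\binom{p}{s^\star} = e^{o(n)}$ configurations. For large $n$, this produces a design with $1/4 \le \ell(s^\star) \le u(s^\star) \le 9/4$, so Assumption~\ref{asmp:3} holds. (Multiplying one column by $4$ also makes $\liminf \ell(s^\star) < \limsup u(s^\star)$ strict, as that assumption was originally printed.)

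\subsection{The range of the supremum}
\label{SS:sup}

Here we check that the supremum cannot run over $\beta^\star$ of unrestricted size. Fix $n$, $\phi < 1$, and $\eps$. For a configuration $S$ with $\pi(S) > 0$, let $P$ be the projection onto the column space of $X_S$, and let $W$ be the covariance matrix of $X\beta$ under $Q_S$. Given $S$, the posterior of $X\beta$ is normal, with covariance free of $Y$ and with mean $T_S Y$, where
\[ T_S = (I + \alpha W)^{-1} (\phi I + \alpha W) P \]
has operator norm less than one. Averaging over $Y$, the error $X(\beta - \beta^\star)$ is therefore distributed as $-(I - T_S)X\beta^\star$ plus a normal vector whose law is free of $\beta^\star$. There are finitely many $S$, so
\[ \E_{\beta^\star}\{\Pi^n(B_\eps^c)\} \le \sum_{S: \pi(S) > 0} \E_{\beta^\star}\{\Pi^n(B_\eps^c \mid S)\} \to 0 \quad \text{as } \|X\beta^\star\| \to \infty. \]
The unrestricted supremum of $\E_{\beta^\star}\{\Pi^n(B_\eps)\}$ thus equals one.

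\end{document}
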